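# NEARLY LINEAR CONVERGENCE OF AN ACCELERATED HYBRID STEEPEST DESCENT METHOD FOR NONDEGENERATE CONVEX TASKS WITH LINEARLY REGULAR NONLINEAR MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hybrid steepest descent method (HSDM) minimizes a convex loss over the fixed-point set of a nonexpansive mapping, but its diminishing step sizes make it sublinear. Its constant-step acceleration by Slavakis, Yamada and Ono needs a symmetric affine mapping. This study treats black-box nonlinear mappings in Hilbert spaces under two hypotheses. The mapping obeys a linear error bound, and the minimizer is nondegenerate: the loss grows quadratically along an unknown smooth manifold and sharply across it. Short runs of HSDM are shown to approximate a symmetric affine nonexpansive mapping whose only fixed point is the minimizer. This yields a method which reaches distance $\varepsilon$ from the minimizer in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ first-order steps. If the manifold is flat and the non-smooth loss is affine on it, a variant attains the optimal order $O(\log(1/\varepsilon))$. The bounds are independent of the dimension and polynomial in the constants of the hypotheses, which need not be known. For semialgebraic tasks in Euclidean spaces, nondegeneracy holds for almost every linear perturbation of the loss that admits a minimizer.

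***Index Terms***— Hybrid steepest descent method, nonexpansive mappings, composite optimization, active manifold, oracle complexity.

## 1. INTRODUCTION

Consider a real Hilbert space $\mathcal X$, a nonexpansive mapping $T:\mathcal X\to\mathcal X$, and continuous convex losses $f,g:\mathcal X\to\mathbb R$, with $f$ differentiable. The task of interest is

$$\min_{x\in\mathcal X}\ F(x):=f(x)+g(x)\quad\text{subject to}\quad x\in\mathcal C:=\operatorname{Fix}T. \tag{1}$$

The data are accessed by *calls*. One call evaluates each of $\nabla f$, $\operatorname{Prox}_{\lambda g}$ and $T$ at most once. Typically, $T$ sweeps through a large number of projections, or it is the iteration mapping of a lower-level optimization problem.

For $g=0$, the *hybrid steepest descent method (HSDM)* [26] runs

$$x_{n+1}:=Tx_n-\lambda_n\nabla f(Tx_n),\qquad \lambda_n\to0,\quad \textstyle\sum_n\lambda_n=\infty. \tag{2}$$

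Its slowness is structural. For a minimizer $x_*$, (2) gives $\lambda_n\|\nabla f(Tx_n)\|\le\|x_n-x_*\|+\|x_{n+1}-x_*\|$. Hence, the errors are not even summable when $\nabla f(x_*)\neq0$. Conjugate-gradient variants [14, 15] retain diminishing steps, and recent complexity bounds for hierarchical variational inequalities [4, 9] are polynomial in $1/\varepsilon$.

The *accelerated HSDM (AHSDM)* of Slavakis, Yamada and Ono [25], developed further in [24], keeps the step size constant. It requires $Tx=Qx+\pi$, with a self-adjoint $0\preceq Q\preceq\operatorname{Id}$, so that $\mathcal C$ is affine. This leaves open how to accelerate HSDM for the nonlinear mappings for which it was designed.

Fast methods are known in neighboring settings. Splitting schemes can converge locally linearly [20], but they work with the constituents of $T$ and their dual variables. Cutting-plane methods converge linearly, at a rate which degrades with the dimension. For unconstrained losses made of finitely many smooth pieces, multipoint and bundle methods attain linear rates with memory that grows with the number of pieces [13, 27]. The closest work is that of Davis and Jiang [6]. For unconstrained, possibly non-convex losses with quadratic growth and a sufficiently regular active manifold, their method locally needs $O(\log^3(1/\varepsilon))$ values and subgradients, regardless of the dimension. It does not apply directly to (1), since a call reveals neither the distance to $\mathcal C$ nor a subgradient of that distance.

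This study shows that, for a linearly regular $T$ and a nondegenerate minimizer, the affine mapping required by [25] can be manufactured from HSDM itself. One short run with geometrically decaying steps lands near the active manifold. A second run, with much smaller steps, slides along the manifold and reveals the gradient there. Together they approximate a symmetric affine mapping with fixed point $x_*$. Evaluating this mapping mostly at low precision gives a complexity of

$$O\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big)$$

calls, from any starting point and with no dependence on the dimension (Theorem 9). The $\log\log$ factor disappears in the flat case (Theorem 10), and no problem constant has to be known (Theorem 11). Even for $T=\operatorname{Id}$, this improves the order of [6] on convex losses that satisfy Assumption 3, and it uses no loss values.

Several ingredients are borrowed:

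- The nondegeneracy hypothesis comes from the theories of the $\mathcal U$-Lagrangian [17] and partial smoothness [19].
- Geometric step sizes for sharp minima are analyzed in [12], and a one-step inequality like (12) appears in [21].
- That subgradient iterates shadow gradient steps on an active manifold is shown in [5].
- Extrapolating a short relaxation is the idea of the ravine method [11] and of projective integration [10].
- The recursive linear solver follows [16], and the selection rule of Algorithm 5 is Lepskii's [18].

The results are complexity statements in exact arithmetic. Their constants are large, and no numerical tests are reported. They do not contain the results of [24, 25], which need no nondegeneracy and allow an extended-valued $g$.

## 2. LINEARLY REGULAR MAPPINGS AND NONDEGENERATE MINIMIZERS

Throughout, $\mathcal B[x,r]$ is the closed ball of center $x$ and radius $r$, and $d(x)$ is the distance from $x$ to $\mathcal C$. The mapping $T_{1/2}:=(\operatorname{Id}+T)/2$ is firmly nonexpansive, with fixed-point set $\mathcal C$. Standard facts of convex analysis are taken from [2]. Point $x_*$ is a minimizer of (1), and $x_0$ is the starting point. All proofs are collected in Sec. 4.

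**Definition 1.** Mapping $T$ is *(boundedly) linearly regular* if for every bounded set there is a $\kappa$ such that (s.t.) $d(x)\le\kappa\|x-Tx\|$ on that set.

**Example 2.** In a Euclidean space, the following mappings are linearly regular.

(i) [23] Any piecewise affine nonexpansive mapping with a fixed point, *e.g.*, the forward-backward mapping of an $\ell_1$-regularized least-squares problem.

(ii) [1, 3] Compositions and convex combinations of projections onto finitely many closed convex sets whose relative interiors intersect.

A single integer $m$ bounds all constants of the problem.

**Assumption 3.** The following hold for an integer $m\ge16$.

(i) *(Error bound.)* $\|x_0-x_*\|\le m$. At every $x$ in $\mathcal B:=\mathcal B[x_*,\|x_0-x_*\|+2]$, the gradient of $f$ and all subgradients of $g$ have norm at most $m/2$, and

$$d(x)\le m\|x-T_{1/2}x\|. \tag{3}$$

(ii) *(Sharp growth across a manifold.)* There are a closed linear subspace $\mathcal V$ and a mapping $\phi:\mathcal V_m\to\mathcal V^\perp$, where $\mathcal V_m:=\{v\in\mathcal V\mid\|v\|<1/m\}$. Mapping $\phi$ has an $m$-Lipschitz derivative, with $\phi(0)=0$ and $\phi'(0)=0$. For every $v\in\mathcal V_m$, the point $\psi(v):=x_*+v+\phi(v)$ belongs to $\mathcal C$, and

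$$F(\psi(v)+w)\ge F(\psi(v))+\|w\|/m,\quad\forall w\in\mathcal V^\perp\ \text{s.t.}\ \psi(v)+w\in\mathcal C. \tag{4}$$

(iii) *(Quadratic growth along it.)* Function $\ell:=F\circ\psi$ has an $m$-Lipschitz gradient. There is a self-adjoint $H$ on $\mathcal V$, with $m^{-1}\operatorname{Id}\preceq H\preceq m\operatorname{Id}$, s.t.

$$\|\nabla\ell(v)-Hv\|\le m\|v\|^2,\quad\forall v\in\mathcal V_m. \tag{5}$$

A minimizer which satisfies (ii) and (iii) is called *nondegenerate*. Both $\mathcal V$ and $\mathcal V^\perp$ may be infinite-dimensional, and none of $\mathcal V$, $\phi$, $H$ is known to the algorithms. The orthogonal projections onto $\mathcal V$ and $\mathcal V^\perp$ are denoted by $P$ and $P^\perp$.

**Assumption 4** (Flat case)**.** In addition to Assumption 3, $\phi=0$, $g$ is affine on $x_*+\mathcal V_m$, and $\nabla f$ is $m$-Lipschitz on $\mathcal B$.

Both assumptions remain true when $m$ is increased.

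**Example 5.** (i) Let $T$ be linearly regular with an affine $\mathcal C$, let $g=0$, and let $f$ be strongly convex with a Lipschitz Hessian. Then Assumption 4 holds for some $m$, with $\mathcal V=\mathcal C-x_*$. Mapping $T$ need be neither affine nor symmetric.

(ii) The first test of [25] minimizes a positive definite diagonal quadratic over $\mathcal B[2e_1,1]\cap\mathcal B[0,2]$, where $e_1$ is the first coordinate vector. If $T$ composes the two projections, Assumption 3 holds for some $m$, with $x_*=e_1$, $\mathcal V=e_1^\perp$ and $\phi(v)=(1-\sqrt{1-\|v\|^2})\,e_1$.

Nondegeneracy is known to be typical for semialgebraic tasks [8]. The following form of this fact is proved in Sec. 4.7.

**Proposition 6.** Let $\mathcal X=\mathbb R^D$, let $f$, $g$ and $\mathcal C\ne\emptyset$ be semialgebraic, and let $T$ be linearly regular. For Lebesgue-almost every $c\in\mathbb R^D$, the following is true of (1) with $f$ replaced by $f-\langle c\mid\cdot\rangle$. If a minimizer exists, then for every $x_0$ Assumption 3 holds for some $m$. If, moreover, $\mathcal C$ is polyhedral, $g$ is piecewise affine and $\nabla f$ is Lipschitz, then so does Assumption 4.

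## 3. ALGORITHMS, CONVERGENCE GUARANTEES AND RATES

The building block is the proximal HSDM step

$$S_\lambda y:=T_{1/2}\operatorname{Prox}_{\lambda g}\big(y-\lambda\nabla f(y)\big), \tag{6}$$

which costs one call. Algorithms 1–4 use $m$, and Algorithm 5 removes this requirement.

**Algorithm 1** (Bursts)**.** For $0<s'<s$, let $s_k:=(1-m^{-8})^ks$ and $\lambda_k:=m^{-6}s_k$. Let $K$ be the least integer with $s_K\le s'$, and define

$$\operatorname{Burst}(y,s,s'):=S_{\lambda_{K-1}}\cdots S_{\lambda_0}y,\qquad \Lambda(s,s'):=\textstyle\sum_{k<K}\lambda_k .$$

Given $x\in\mathcal X$ and a scale $0<\rho\le m^{-22}$, compute

$$y:=\operatorname{Burst}(x,2\rho,\rho^5),\qquad y':=\operatorname{Burst}(y,\rho^3,\rho^5), \tag{7a}$$

$$u:=(y-y')/\Lambda(\rho^3,\rho^5),\qquad R_\rho(x):=x-y+u. \tag{7b}$$

Let $A:=P^\perp+HP$. This operator is self-adjoint, with $m^{-1}\operatorname{Id}\preceq A\preceq m\operatorname{Id}$.

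**Proposition 7.** Computing $R_\rho(x)$ takes at most $m^9\ln(1/\rho)$ calls. Under Assumption 3, if $\|x-x_*\|\le\rho\le m^{-22}$, then

$$\|R_\rho(x)-A(x-x_*)\|\le m^{12}\rho^{3/2}. \tag{8}$$

Thus, $\operatorname{Id}-R_\rho/m$ approximates $x\mapsto x-A(x-x_*)/m$. The latter is a mapping of the kind required in [25], and its only fixed point is $x_*$. Iterating the approximation gives a recursion with a constant outer step.

**Algorithm 2** (Constant step)**.** Fix $\varepsilon\in(0,1)$. With $\lambda:=m^{-66}$, let $z_0$ be the average of $S_\lambda^kx_0$ over $0\le k<m^{127}$. With $\rho_k:=m^{-28}(1-m^{-3})^k$, run

$$z_{k+1}:=z_k-\tfrac1mR_{\rho_k}(z_k), \tag{9}$$

and return the first $z_k$ for which $\rho_k\le\varepsilon$.

**Theorem 8.** Algorithm 2 makes at most $m^{127}+m^{12}\ln^2(1/\varepsilon)$ calls and stores $O(1)$ vectors. Under Assumption 3, its output lies within distance $\varepsilon$ of $x_*$.

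The square arises because every step of (9) is taken at full precision. However, $A$ is the same at all scales, so a small vector can be magnified and multiplied by $A$ at a cheaper scale. Given a *base point* $x$, let $\sigma_j:=m^{-2(2^j+18)}$ for $j\ge0$, and define

$$\hat A_j(z):=\frac{2\|z\|}{\sigma_j}\,R_{\sigma_j}\Big(x+\frac{\sigma_jz}{2\|z\|}\Big),\qquad\hat A_j(0):=0. \tag{10}$$

Approximate solutions of $Az=r$ are defined recursively:

- $\operatorname{Solve}_0(r)$ is the result of $m^3$ updates $z\leftarrow z+(r-\hat A_0(z))/m$, started from $z=0$.
- For $j\ge1$, compute $z:=\operatorname{Solve}_{j-1}(r)$, and set $\operatorname{Solve}_j(r):=z+\operatorname{Solve}_{j-1}(r-\hat A_j(z))$.

**Algorithm 3** (Cascade)**.** Fix $\varepsilon\in(0,1)$. Set $\delta:=m^{-256}$, and let $x$ be the output of Algorithm 2 for accuracy $\delta$. For $j=6,7,\ldots$, return $x$ if $\delta\le\varepsilon$. Otherwise, perform *stage* $j$, which repeats the following eight times, with the current $x$ as the base point:

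$$x\leftarrow x-\operatorname{Solve}_j(R_\delta(x)),\qquad\delta\leftarrow m^{-2^{j-1}}\delta .$$

**Theorem 9.** Let $b:=\ln(1/\varepsilon)$. Algorithm 3 makes at most

$$m^{128}+m^{16}\,b\ln(1+b)$$

calls and stores $O(\ln(2+b))$ vectors. Under Assumption 3, its output lies within distance $\varepsilon$ of $x_*$.

In the flat case, the cascade can be replaced by a multiplier which accumulates fixed-point residuals, in the spirit of [24]. A burst of bounded length plays the role of the affine mapping.

**Algorithm 4** (Flat case)**.** Initialize $x$ and $\delta$ as in Algorithm 3. While $\delta>\varepsilon$, perform the following *epoch*. Compute $y$ and $u$ by (7), with $\rho=\delta$. Set $z_0:=y$, $w_0:=u-\nabla f(y)$ and $\rho_k:=3\delta(1-m^{-3})^k$, and run

$$p_k:=z_k-\tfrac1m\big(\nabla f(z_k)+w_k\big), \tag{11a}$$

$$z_{k+1}:=\operatorname{Burst}(p_k,6\rho_k,m^{-5}\rho_k), \tag{11b}$$

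$$w_{k+1}:=w_k+m(p_k-z_{k+1}). \tag{11c}$$

At the first $k$ with $\rho_k\le\delta^{5/4}$, end the epoch by setting $x\leftarrow z_k$ and $\delta\leftarrow\delta^{5/4}$. After the last epoch, return $x$.

**Theorem 10.** Algorithm 4 makes at most $m^{128}+m^{14}\ln(1/\varepsilon)$ calls and stores $O(1)$ vectors. Under Assumption 4, its output lies within distance $\varepsilon$ of $x_*$.

**Algorithm 5** (Unknown constants)**.** Fix a budget $n$. For each integer $j\ge4$ with $2^{130j}\le n$, let $z_j$ be the output of Algorithm 3, run from $x_0$ with parameter $m_j:=2^j$ and accuracy

$$\varepsilon_j:=\exp\big(-n/(m_j^{18}\ln n)\big).$$

Return $z_j$ for the least $j$ s.t. $\|z_j-z_i\|\le2\varepsilon_i$ for all $i>j$. If there is no index to run, return $x_0$. The *flat variant* uses Algorithm 4 and $\varepsilon_j:=\exp(-n/m_j^{18})$ instead.

**Theorem 11.** Both variants of Algorithm 5 make at most $n$ calls and store $O(\ln n)$ vectors. Let $n\ge(2m)^{130}$. Under Assumption 3, the output $\hat x_n$ satisfies

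$$\|\hat x_n-x_*\|\le3\exp\Big(-\frac{n}{(2m)^{18}\ln n}\Big).$$

Under Assumption 4, the output of the flat variant satisfies $\|\hat x_n-x_*\|\le3\exp(-n/(2m)^{18})$.

Combining Theorem 11 with Proposition 6 gives the following.

**Corollary 12.** Let $T$ be a linearly regular nonexpansive mapping on $\mathbb R^D$, and let $f$, $g$ and $\mathcal C\neq\emptyset$ be semialgebraic. For almost every $c$ s.t. $F-\langle c\mid\cdot\rangle$ has a minimizer over $\mathcal C$, Algorithm 5 finds it with error $O(e^{-\gamma n/\ln n})$, for some $\gamma>0$. If $\mathcal C$ is polyhedral, $g$ is piecewise affine and $\nabla f$ is Lipschitz, the flat variant has error $O(e^{-\gamma n})$.

The choice $F=\|\cdot\|^2/2$ covers the computation of the projection of $c$ onto $\operatorname{Fix}T$.

**Remark 13.** (i) Strongly convex quadratics, with $T=\operatorname{Id}$ and $g=0$, satisfy Assumption 4. In infinite dimensions, and at any fixed condition number larger than one, every deterministic first-order method needs $\Omega(\log(1/\varepsilon))$ calls for them in the worst case [22, Ch. 7]. Hence, the dependence on $\varepsilon$ is optimal in Theorem 10, and optimal up to the $\log\log$ factor in Theorem 9. Whether that factor is necessary is left open.

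(ii) The proofs use $T_{1/2}$ only through inequality (15). It may be replaced by any mappings which satisfy (15), even if they are discontinuous or change from call to call. Likewise, the proximal step in (6) may be replaced by $y-\lambda(\nabla f(y)+\zeta)$, with any $\zeta\in\partial g(y)$.

## 4. PROOFS

Translate the space so that $x_*=0$. In Secs. 4.1–4.6, error estimates are derived under Assumption 3. The bounds on calls and memory use no assumption.

For $v\in\mathcal V_m$, Assumption 3 gives

$$\|\phi'(v)\|\le m\|v\|,\qquad\|\phi(v)\|\le m\|v\|^2/2,\qquad\|\nabla\ell(v)\|\le m\|v\|.$$

In particular, $\phi$ and $\ell$ are $1$-Lipschitz. For $\|y\|<1/m$, define the offset from the manifold

$$\nu(y):=\|y-\psi(Py)\|=\|P^\perp y-\phi(Py)\|.$$

It is $2$-Lipschitz and vanishes at $0$. The adjoint of $\psi'(v)$ is $\psi'(v)^*=P+\phi'(v)^*P^\perp$. The convex function $E:=F+2md$ is used only in the analysis.

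### 4.1. One step

**Lemma 14.** Let $\|y\|\le\|x_0\|+1$, $0<\lambda\le1/m$ and $z\in\mathcal C$. Then $E(y)\ge F(0)$, and

$$\|S_\lambda y-z\|^2\le\|y-z\|^2-2\lambda\big(E(y)-F(z)\big)+m^5\lambda^2. \tag{12}$$

Moreover,

$$E(y)\ge\ell(Py)+\nu(y)/m\quad\text{if }\|y\|<1/m, \tag{13}$$

$$E(y)\ge F(0)+m^{-3}\|y\|^2\quad\text{if }\|y\|\le m^{-3}. \tag{14}$$

*Proof.* Let $p:=\operatorname{Prox}_{\lambda g}(y-\lambda\nabla f(y))$. For $\zeta\in\partial g(y)$, one has $y=\operatorname{Prox}_{\lambda g}(y+\lambda\zeta)$. Nonexpansiveness gives $\|p-y\|\le\lambda m\le1$, so $p\in\mathcal B$.

Write $\xi:=(y-p)/\lambda=\nabla f(y)+\zeta'$, with $\zeta'\in\partial g(p)$. Since $\|\zeta\|,\|\zeta'\|\le m/2$,

$$g(z)\ge g(p)+\langle\zeta'\mid z-p\rangle\ge g(y)+\langle\zeta'\mid z-y\rangle-m\|p-y\|.$$

Hence $F(z)\ge F(y)+\langle\xi\mid z-y\rangle-\lambda m^2$. Expanding the square and using $\|\xi\|\le m$,

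$$\|p-z\|^2\le\|y-z\|^2-2\lambda(F(y)-F(z))+3\lambda^2m^2 .$$

Firm nonexpansiveness and (3) give

$$\|T_{1/2}p-z\|^2\le\|p-z\|^2-d(p)^2/m^2,\quad\forall p\in\mathcal B,\ \forall z\in\mathcal C. \tag{15}$$

Further,

$$d(p)^2/m^2\ge4\lambda m\,d(p)-4\lambda^2m^4\ge4\lambda m\,d(y)-4\lambda^2m^2-4\lambda^2m^4.$$

These three inequalities and $7m^2+4m^4\le m^5$ yield (12).

Let $\hat y$ be the projection of $y$ onto $\mathcal C$, so that $\|\hat y\|\le\|y\|$. As $F$ is $m$-Lipschitz on $\mathcal B$,

$$E(y)\ge F(\hat y)+m\,d(y)\ge F(0).$$

If $\|y\|<1/m$, then (4) gives

$$F(\hat y)\ge\ell(P\hat y)+\nu(\hat y)/m\ge\ell(Py)+\nu(y)/m-(1+2/m)\,d(y),$$

and (13) follows.

Finally, let $\|y\|\le m^{-3}$ and $v:=Py$. Integrating (5),

$$\ell(v)-F(0)\ge\frac{\|v\|^2}{2m}-\frac{m\|v\|^3}{3}\ge\frac{\|v\|^2}{4m}.$$

Also, $\nu(y)\le1$ and $\|y\|^2\le(\nu(y)+2\|v\|)^2\le2\nu(y)^2+8\|v\|^2$. By (13), $E(y)-F(0)\ge\|y\|^2/(32m)$, which implies (14). ∎

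### 4.2. Bursts and the proof of Proposition 7

By the definition of a burst,

$$K\le1+m^8\ln(s/s'),\qquad m^2(s-s')\le\Lambda(s,s')\le m^2s. \tag{16}$$

**Lemma 15.** Let $\|y\|\le m^{-6}$, $\nu(y)\le s\le m^{-16}$ and $y':=\operatorname{Burst}(y,s,s')$. Then $\nu(y')\le s'$, $\|y'-y\|\le2m^8s$, and

$$\big\|\psi'(Py)^*(y'-y)+\Lambda(s,s')\nabla\ell(Py)\big\|\le m^{10}s^{3/2}. \tag{17}$$

*Proof.* Let $y_0:=y$, $y_{k+1}:=S_{\lambda_k}y_k$, $v_k:=Py_k$ and $\Delta_k:=y_{k+1}-y_k$.

*Motion across the manifold.* It is shown by induction that $\nu(y_k)\le s_k$, and that $\|\Delta_i\|\le2s_i$ for all $i<k$. The second property implies

$$\|y_k-y\|\le2m^8s,\qquad\|y_k\|\le m^{-5}. \tag{18}$$

Assume both properties at index $k$, and let $e_k:=y_{k+1}-\psi(v_k)$. By (12), with $z=\psi(v_k)$, and (13),

$$\|e_k\|^2\le\nu(y_k)^2-2m^{-7}s_k\nu(y_k)+m^{-7}s_k^2\le(1-m^{-7})s_k^2 .$$

The last inequality holds because the middle term is convex in $\nu(y_k)\in[0,s_k]$, so that only the endpoints need checking. Hence $\|\Delta_k\|\le\|e_k\|+\nu(y_k)\le2s_k$, and (18) holds at index $k+1$.

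On the ball of radius $m^{-5}$, mapping $\phi$ is $m^{-4}$-Lipschitz. Since $Pe_k=v_{k+1}-v_k$,

$$\nu(y_{k+1})^2\le\big(\|P^\perp e_k\|+m^{-4}\|Pe_k\|\big)^2\le(1+m^{-8})(1-m^{-7})s_k^2\le s_{k+1}^2 .$$

This completes the induction and proves the first two claims.

*Motion along the manifold.* If $\mathcal V=\{0\}$, (17) is trivial. Otherwise, fix a unit vector $e\in\mathcal V$, and let $t:=\sqrt{s_k}\le m^{-8}$ and $z:=\psi(v_k+te)$. Then

$$\|y_{k+1}-z\|^2-\|y_k-z\|^2=\|e_k\|^2-\nu(y_k)^2-2\langle\Delta_k\mid z-\psi(v_k)\rangle .$$

By (12) and (13), the left-hand side is at most $2\lambda_k(\ell(v_k+te)-\ell(v_k))+s_k^2$. Therefore,

$$-\langle\Delta_k\mid\psi(v_k+te)-\psi(v_k)\rangle\le\lambda_k\big(\ell(v_k+te)-\ell(v_k)\big)+s_k^2 .$$

Expand $\psi$ and $\ell$ to first order. Both remainders have size at most $mt^2/2$, and $\|\Delta_k\|+\lambda_k\le3s_k$. Thus,

$$-t\big\langle\psi'(v_k)^*\Delta_k+\lambda_k\nabla\ell(v_k)\mid e\big\rangle\le s_k^2+\tfrac32ms_kt^2\le2ms_k^2 .$$

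Since $e$ is arbitrary,

$$\|\psi'(v_k)^*\Delta_k+\lambda_k\nabla\ell(v_k)\|\le2ms_k^{3/2}.$$

By (18), replacing $v_k$ by $v_0$ changes this vector by at most $m\cdot2m^8s\cdot3s_k\le6m\sqrt s\,s_k$. Summing over $k$ bounds the left-hand side of (17) by $8m\sqrt s\sum_ks_k\le8m^9s^{3/2}$. ∎

*Proof of Proposition 7.* By (16), the number of calls is at most $2+m^8\ln(2\rho^{-6})\le m^9\ln(1/\rho)$. In what follows, $\sqrt\rho\le m^{-11}$ is used repeatedly.

Since $\nu(x)\le2\rho$, Lemma 15 applies to the first burst. For this burst,

$$\|\phi'(Px)\|\le m\rho,\quad\|y-x\|\le4m^8\rho,\quad\Lambda\le2m^2\rho,\quad\|\nabla\ell(Px)\|\le m\rho .$$

Hence (17) gives

$$\|Py-Px\|\le m^{10}(2\rho)^{3/2}+4m^9\rho^2+2m^3\rho^2\le3m^{10}\rho^{3/2}. \tag{19}$$

Together with $\nu(y)\le\rho^5$, this yields

$$\|Py\|\le2\rho,\qquad\|P^\perp y\|\le\rho^5+2m\rho^2\le\rho^{3/2},\qquad\|y\|\le3\rho. \tag{20}$$

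Lemma 15 therefore applies to the second burst, for which $\Lambda\ge2\rho^3$ and $\|Py'\|\le3\rho$. Both $\nu(y)$ and $\nu(y')$ are at most $\rho^5$, and $\phi$ is $3m\rho$-Lipschitz on the ball of radius $3\rho$. Hence,

$$\|P^\perp u\|\le\rho^2+3m\rho\|Pu\|.$$

Dividing (17) by $\Lambda$ gives

$$\|Pu-\nabla\ell(Py)\|\le m^{10}\rho^{3/2}+2m\rho\|P^\perp u\|.$$

As $\|\nabla\ell(Py)\|\le2m\rho$, these two inequalities imply

$$\|Pu\|\le2m\rho+\rho+2m\rho^3+6m^2\rho^2\|Pu\|.$$

So $\|Pu\|\le3m\rho$ and $\|P^\perp u\|\le10m^2\rho^2\le\rho^{3/2}$. Consequently,

$$\|u\|\le4m\rho,\qquad\|u-\nabla\ell(Py)\|\le2m^{10}\rho^{3/2}. \tag{21}$$

By (5) and (19), $\|\nabla\ell(Py)-HPx\|\le3m^{11}\rho^{3/2}+m\rho^2$. Finally,

$$R_\rho(x)-Ax=(Px-y)+\big(u-\nabla\ell(Py)\big)+\big(\nabla\ell(Py)-HPx\big).$$

Its norm is at most $(4m^{10}+2m^{10}+3m^{11}+1)\rho^{3/2}\le m^{12}\rho^{3/2}$. ∎

### 4.3. Proof of Theorem 8

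Let $N:=m^{127}$ and $y_k:=S_\lambda^kx_0$, and note that $Nm^5\lambda^2=1$. By induction, Lemma 14 with $z=0$ gives $\|y_k\|^2\le\|x_0\|^2+k/N$ for $k\le N$. The lemma thus applies at every step. Summing (12) and using the convexity of $E$,

$$E(z_0)-F(0)\le\frac{m^2+1}{2N\lambda}\le m^{-59}.$$

Suppose that $\|z_0\|>m^{-28}$, and choose $t\in(0,1)$ with $\|tz_0\|=m^{-28}$. Convexity gives $E(tz_0)-F(0)\le tm^{-59}$, which contradicts (14). Hence $\|z_0\|\le\rho_0$.

Since $\|\operatorname{Id}-A/m\|\le1-m^{-2}$, (8) shows that $\|z_k\|\le\rho_k$ implies

$$\|z_{k+1}\|\le\big(1-m^{-2}+m^{11}\sqrt{\rho_k}\big)\rho_k\le(1-m^{-2}+m^{-3})\rho_k\le\rho_{k+1}.$$

At most $m^3\ln(1/\varepsilon)$ steps of (9) are taken. Each has $\rho_k>\varepsilon$, so it costs at most $m^9\ln(1/\varepsilon)$ calls. Only a running average and the vectors in (7) are stored. ∎

For accuracy $m^{-256}$, this bound is at most $m^{128}$. This accounts for the initialization of Algorithms 3 and 4.

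### 4.4. Proof of Theorem 9

**Lemma 16.** Let $\eta_j:=m^{-2^j-1}$. Procedure $\operatorname{Solve}_j$ makes at most $m^{15}(j+1)2^j$ calls and stores $O(j+1)$ vectors. If the base point satisfies $\|x\|\le\sigma_j^{3/2}$, then

$$\|A\operatorname{Solve}_j(r)-r\|\le\eta_j\|r\|,\quad\forall r\in\mathcal X.$$

*Proof.* Let $i\le j$. Then $\|x\|\le\sigma_i^{3/2}$, so the argument of $R_{\sigma_i}$ in (10) has norm at most $\sigma_i$. By (8),

$$\|\hat A_i(z)-Az\|\le\frac{2\|z\|}{\sigma_i}(m^{12}+m)\sigma_i^{3/2}\le m^{13}\sqrt{\sigma_i}\,\|z\|=m^{-2^i-5}\|z\|. \tag{22}$$

For $j=0$, let $z_k$ be the iterates of $\operatorname{Solve}_0$, and $r_k:=r-Az_k$. Then

$$r_{k+1}=(\operatorname{Id}-A/m)r_k+(A/m)\big(\hat A_0(z_k)-Az_k\big).$$

Since $\|z_k\|\le m(\|r\|+\|r_k\|)$, (22) gives

$$\|r_{k+1}\|\le\big(1-\tfrac12m^{-2}\big)\|r_k\|+m^{-5}\|r\|.$$

After $m^3$ updates, the residual is at most $(e^{-m/2}+2m^{-3})\|r\|\le m^{-2}\|r\|$, as required.

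For $j\ge1$, let $z:=\operatorname{Solve}_{j-1}(r)$, $r':=r-\hat A_j(z)$ and $z':=\operatorname{Solve}_{j-1}(r')$. By induction, $\|Az-r\|\le\eta_{j-1}\|r\|$, and so $\|z\|\le2m\|r\|$. By (22),

$$\|r'-(r-Az)\|\le\eta_{j-1}^2\|r\|,\qquad\text{hence}\qquad\|r'\|\le2\eta_{j-1}\|r\|.$$

Applying the induction hypothesis to $r'$,

$$\|A(z+z')-r\|\le\|Az'-r'\|+\|r'-(r-Az)\|\le3\eta_{j-1}^2\|r\|\le\eta_j\|r\|.$$

By Proposition 7, one evaluation of $\hat A_j$ costs at most $2m^{10}(2^j+18)\le m^{12}2^j$ calls. The cost $N_j$ of $\operatorname{Solve}_j$ thus satisfies $N_0\le m^{15}$ and $N_j\le2N_{j-1}+m^{12}2^j$, which gives the stated bound. Each level of the recursion holds $O(1)$ vectors. ∎

In Algorithm 3, stage $j$ takes $\delta$ from $m^{-2^{j+2}}$ to $m^{-2^{j+3}}$. The invariant $\|x\|\le\delta$ holds initially by Theorem 8. Assume that it holds before an update in stage $j$. Since $j\ge6$, one has $2^{j+2}\ge3(2^j+18)$. Hence $\delta\le\sigma_j^{3/2}$, and Lemma 16 applies.

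Let $r:=R_\delta(x)$. By (8), $\|r-Ax\|\le m^{12}\delta^{3/2}$ and $\|r\|\le2m\delta$. As $\|A^{-1}\|\le m$,

$$\|x-\operatorname{Solve}_j(r)\|\le m\big(m^{12}\delta^{3/2}+2m\eta_j\delta\big)\le\big(m^{13-2^{j+1}}+2m^{1-2^j}\big)\delta\le m^{-2^{j-1}}\delta .$$

The invariant is preserved, which proves the accuracy claim.

Stage $j$ costs at most

$$8\big(m^{10}2^{j+3}+m^{15}(j+1)2^j\big)\le m^{16}j2^j$$

calls. It is started only if $2^{j+2}\ln m<b$, which forces $2^j<b/11$. If $J$ is the last stage, all stages together cost at most $m^{16}J2^{J+1}\le m^{16}b\ln(1+b)$ calls, and they store $O(J)$ vectors. ∎

### 4.5. Proof of Theorem 10

Let $G(z):=\nabla f(z)-\nabla f(0)$. Under Assumption 4, $\nu=\|P^\perp\cdot\|$ and $\psi'(v)^*=P$. Since $g$ is affine on $\mathcal V_m$ and $\nabla\ell(0)=0$,

$$\nabla\ell(v)=PG(v),\qquad\|PG(z)-\nabla\ell(Pz)\|\le m\|P^\perp z\|\quad(\|z\|<1/m). \tag{23}$$

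Consider an epoch which starts with $\|x\|\le\delta\le m^{-256}$. With $\omega_k:=(w_k+\nabla f(0))/m$, recursions (11a) and (11c) become

$$p_k=z_k-G(z_k)/m-\omega_k,\qquad\omega_{k+1}=\omega_k+p_k-z_{k+1}. \tag{24}$$

It is shown by induction that, throughout the epoch,

$$\|z_k\|\le\rho_k,\qquad\|P^\perp z_k\|\le m^{-4}\rho_k,\qquad\|\omega_k\|\le4\rho_k, \tag{25a}$$

$$\|P\omega_k\|\le m^{10}\delta^{3/2}+m^{11}\textstyle\sum_{i<k}\rho_i^{3/2}. \tag{25b}$$

For $k=0$, one has $z_0=y$ and $\omega_0=(u-G(y))/m$, so (25) follows from (20), (21) and (23).

Assume (25) at an index $k$ with $\rho_k>\delta^{5/4}$. Since $\sum_i\rho_i^{3/2}\le6m^3\delta^{3/2}$,

$$\|P\omega_k\|\le m^{15}\delta^{3/2}\le m^{-4}\rho_k .$$

By (24), $\|p_k\|\le6\rho_k$, so Lemma 15 applies to (11b). It gives $\|P^\perp z_{k+1}\|\le m^{-5}\rho_k\le m^{-4}\rho_{k+1}$, and

$$\|P(z_{k+1}-p_k)\|\le m^{10}(6\rho_k)^{3/2}+36m^3\rho_k^2\le m^{11}\rho_k^{3/2}.$$

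With (24), this proves (25b) at $k+1$. By (5), (23) and (24),

$$\|Pp_k\|\le(1-m^{-2})\rho_k+\rho_k^2+\|P^\perp z_k\|+\|P\omega_k\|.$$

Adding the bounds on $P(z_{k+1}-p_k)$ and $P^\perp z_{k+1}$,

$$\|z_{k+1}\|\le(1-m^{-2}+5m^{-4})\rho_k\le\rho_{k+1}.$$

Finally, (24) gives $\omega_{k+1}=z_k-G(z_k)/m-z_{k+1}$, whose norm is at most $2\rho_k+\rho_{k+1}\le4\rho_{k+1}$. The induction is complete, and the epoch ends with $\|x\|\le\delta^{5/4}$.

An epoch runs (11) at most $m^3\ln(1/\delta)$ times, at a cost of at most $2+m^8\ln(6m^5)\le m^{10}$ calls each. Including (7), it costs at most $2m^{13}\ln(1/\delta)$ calls. Over the epochs, $\ln(1/\delta)$ grows by the factor $5/4$ and stays below $\ln(1/\varepsilon)$. The total is thus at most $10m^{13}\ln(1/\varepsilon)\le m^{14}\ln(1/\varepsilon)$. ∎

### 4.6. Proof of Theorem 11

The bounds on calls in Theorems 9 and 10 hold whether or not $m_j$ is a valid constant. In either variant, run $j$ therefore makes at most $m_j^{128}+n/m_j^2\le2n/m_j^2$ calls, and these bounds sum to less than $n$. There are $O(\ln n)$ outputs to keep, and the runs, performed one after another, use $O(\ln n)$ vectors.

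Let $j_*$ be the least index with $m_{j_*}\ge m$. Then $m_{j_*}<2m$, so run $j_*$ is performed. The relevant assumption holds with $m_i$ for every $i\ge j_*$, and thus $\|z_i\|\le\varepsilon_i$ for all such runs.

As $\varepsilon_i$ increases with $i$, index $j_*$ passes the selection test. The selected index $j$ thus satisfies $j\le j_*$ and $\|z_j-z_{j_*}\|\le2\varepsilon_{j_*}$. Hence $\|z_j\|\le3\varepsilon_{j_*}$, and both bounds follow from $m_{j_*}<2m$. ∎

### 4.7. Proof of Proposition 6

Assumption 3(i) holds for large $m$, by linear regularity and the local boundedness of subgradients.

Let $h:=F+\iota_{\mathcal C}$, where $\iota_{\mathcal C}$ is the indicator function. Its conjugate $h^*$ is convex and semialgebraic. If the perturbed task has a minimizer, then $c\in\operatorname{dom}h^*$, and the boundary of this convex set is null.

By $C^3$ cell decomposition [7], a semialgebraic function on an open set is of class $C^3$ near almost every point. The rank of its Hessian is semialgebraic and integer-valued, so it is constant near almost every point. It thus suffices to consider a $c$ near which $h^*$ is $C^3$, with a Hessian of constant rank. Absorb $c$ into $f$ and translate, so that $c=0$ and $x_*=\nabla h^*(0)=0$.

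*The manifold.* Let $\mathcal V$ be the range of $\nabla^2h^*(0)$. The mapping

$$\mathcal V\times\mathcal V^\perp\ni(\alpha,\beta)\mapsto\big(P\nabla h^*(\alpha+\beta),\beta\big)$$

has an invertible derivative at the origin. Hence it has a $C^2$ inverse $(v,\beta)\mapsto(\alpha(v,\beta),\beta)$ on a product of small balls.

Define $X(v,\beta):=\nabla h^*(\alpha(v,\beta)+\beta)$. Then $PX(v,\beta)=v$, and the derivative of $X$ has rank $\dim\mathcal V$. Therefore, $P$ is injective on the range of that derivative. As $P\partial_\beta X=0$, it follows that $\partial_\beta X=0$. So $X(v,\beta)=v+\phi(v)=:\psi(v)$, for a $C^2$ mapping $\phi$ with values in $\mathcal V^\perp$ and $\phi(0)=0$. The range of $\psi'(0)$ lies in $\mathcal V$, so $\phi'(0)=0$.

*Growth.* By construction, $\alpha(v,\beta)+\beta\in\partial h(\psi(v))$. In particular, $\psi(v)\in\mathcal C$, and

$$h(\psi(v)+w)\ge h(\psi(v))+\langle\beta\mid w\rangle,\quad\forall w\in\mathcal V^\perp.$$

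Maximizing over $\beta$ in a small ball proves (4) for large $m$.

With $\alpha:=\alpha(v,0)$, the Fenchel–Young equality reads $\ell(v)=\langle\alpha\mid v\rangle-h^*(\alpha)$. Differentiating and using $P\nabla h^*(\alpha)=v$ gives $\nabla\ell(v)=\alpha(v,0)$. This mapping is $C^2$ and vanishes at $0$. Its derivative there is $H:=(\nabla^2h^*(0)|_{\mathcal V})^{-1}\succ0$. Assumption 3(iii) follows for large $m$.

*The polyhedral case.* If $\xi\in\partial h(0)$, then $t\xi\in\partial h(0)$ for all $t\in[0,1]$. So $\nabla h^*(t\xi)=0$ for small $t\ge0$, and $\xi\in\ker\nabla^2h^*(0)=\mathcal V^\perp$. The polyhedral function $q:=g+\iota_{\mathcal C}$ therefore satisfies

$$-\nabla f(0)\in\partial q(0)\subset-\nabla f(0)+\mathcal V^\perp .$$

Near $0$, a polyhedral function equals $q(0)$ plus the support function of $\partial q(0)$. Hence,

$$q(v)=q(0)-\langle\nabla f(0)\mid v\rangle\quad\text{for all small }v\in\mathcal V.$$

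Thus $g$ is affine there, and $-\nabla f(0)\in\partial q(v)$. The small vector $\nabla f(v)-\nabla f(0)$ then belongs to $\partial h(v)$. So $v$ lies in the range of $X$, which means that $v=\psi(v)$ and $\phi(v)=0$. With the Lipschitz continuity of $\nabla f$, this proves Assumption 4 for large $m$. ∎
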